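# Necessary and sufficient conditions for minimax rates of Dirichlet kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertin, Genest, Klutchnikoff and Ouimet proved that the Dirichlet kernel density estimator is rate-minimax over $\beta$-Hölder balls under $L^p$ loss when $(p,\beta)$ lies in $[1,3)\times(0,2]$ or in part of $[3,4)\times(0,2]$. Here the smoothness assumption is removed. For every dimension $d$ and every $p\in[1,\infty)$, the risk is determined up to constant factors at each individual density in $L^p$. The main step is a two-sided bound on the bias that holds at every bandwidth. It leads to a necessary and sufficient condition on the density for the rate $n^{-\beta/(d+2\beta)}$ to be attained. The estimator is then shown to be minimax over weighted Nikol'skii classes, which are larger than Hölder balls and may contain unbounded densities, and the range of parameters for which it attains this rate is found exactly. The Hölder case left open by these authors is settled as a special case. Exact rates are also derived for Dirichlet targets.

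## 1. Introduction

A composition with $d+1$ parts is a vector of nonnegative shares that add up to one. It can be identified with a point of the simplex $\mathcal S_d=\{s\in[0,1]^d:s_1+\dots+s_d\le1\}$, the last share being $s_{d+1}=1-s_1-\dots-s_d$. To estimate a density $f$ on $\mathcal S_d$ from a random sample $X_1,\dots,X_n$, Aitchison and Lauder [1] proposed

$$
f_{n,b}(s)=\frac1n\sum_{k=1}^nK_b(s,X_k),\qquad K_b(s,x)=\Gamma(1/b+d+1)\prod_{i=1}^{d+1}\frac{x_i^{s_i/b}}{\Gamma(s_i/b+1)},
$$

where $b\in(0,\infty)$ is a bandwidth. The case $d=1$ is the Beta kernel estimator of Chen [7]. Ouimet and Tolosana-Delgado [20] obtained the rate $n^{-4/(d+4)}$ for the mean integrated squared error when $f$ is twice continuously differentiable.

For $p\in[1,\infty)$, the risk of an estimator $f_n$ is $R_n(f_n,f)=(\mathsf E\|f_n-f\|_p^p)^{1/p}$. Let $\Sigma(d,\beta,L)$ be the set of densities whose partial derivatives of order $m=\lceil\beta\rceil-1$ are Hölder continuous with exponent $\beta-m$ and constant $L$. The minimax risk over this set is of order

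$$
\varphi_n=n^{-\beta/(d+2\beta)};\tag{1}
$$

see [3] and [4, Eq. (3)]. Extending the work of Bertin and Klutchnikoff [5] for $d=1$, Bertin et al. [4, Proposition 1] showed that the bandwidth

$$
b_n=c\,n^{-2/(d+2\beta)},\qquad c\in(0,\infty),\tag{2}
$$

achieves this rate when $\beta\le2$ and either $p<3$, or $3\le p<4$ and $\beta>2d(p-3)/(p-2)$. They also showed that no bandwidth achieves it when $p\ge4$ or $\beta>2$, and left the other cases open. The recent study of gamma kernels by Ouimet [19] leaves a similar gap.

These results concern the worst case over a Hölder ball. They do not tell which densities are actually estimated at the rate $\varphi_n$. The set of such densities is called the maxiset. For convolution kernels it is a Besov space; see Kerkyacharian and Picard [17] and, for the supremum norm, Bertin and Rivoirard [6]. The Dirichlet kernel changes shape with $s$, and so a different measure of smoothness is needed.

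For an edge $e=(i,j)$, $1\le i<j\le d+1$, let $\partial_e=\partial_{ij}$ be the derivative in the direction $\mathbf e_i-\mathbf e_j$ of the coordinates $(s_1,\dots,s_{d+1})$. Set

$$
A=\sum_{i<j}\Big\{\tfrac12s_is_j\,\partial_{ij}^2+(s_j-s_i)\,\partial_{ij}\Big\},\qquad \Omega_p(f,t)=\inf_g\big\{\|f-g\|_p+t\|Ag\|_p\big\}.
$$

The infimum is over polynomials or, equivalently, over functions of class $C^2$ near $\mathcal S_d$. The $K$-functional $\Omega_p(f,t)$ is a seminorm in $f$ that vanishes on constants. It is nondecreasing in $t$, whereas $\Omega_p(f,t)/t$ is nonincreasing.

Section 2 shows that the bias of $f_{n,b}$ is always of the exact order $\Omega_p(f,b)$. It also gives the order of the risk at each density, the maxiset, and a minimax result that contains Proposition 1 of [4]. Section 3 shows what no choice of bandwidth can achieve. Section 4 makes $\Omega_p$ explicit and treats Dirichlet targets, and Section 5 concludes.

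Throughout, $T_bf(s)=\int K_b(s,x)f(x)\,dx$, which equals $\mathsf Ef_{n,b}(s)$ when $f$ is the sampled density. The polynomials of degree at most $m$ form the space $\Pi_m$, and $E_m(f)_p=\min_{g\in\Pi_m}\|f-g\|_p$. Unspecified integrals are over $\mathcal S_d$, and unspecified sums and products in $i$ run from $1$ to $d+1$. The notation $u\ll v$ means $u\le Cv$, where $C$ depends only on $d$, $p$ and the parameters fixed in the statement at hand. If also $v\ll u$, one writes $u\asymp v$. Bandwidths are nonrandom.

## 2. Minimax results

Let $\mathcal D_p(M)$ be the set of densities such that $\|f\|_p\le M$ and $\int_{\{f>M\}}f\le1/2$. Every density in $L^p$ belongs to one of these sets. Define

$$
w_b(s)=\prod_i(s_i+b)^{1/2},\qquad \ell_b(s)=\prod_i\frac1{1+\max\{0,\ln(b/s_i)\}},
$$

$$
G_1(f,b)=\int\ell_b\,(f/w_b)^{p/2},\qquad G_2(f,b)=\int\ell_b\,f\,w_b^{1-p}.
$$

**Proposition 1.** *Let $p\in[1,\infty)$.*

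*(a) For all $f\in L^p$ and $b\in(0,\infty)$, with constants depending only on $d$ and $p$,*

$$
\|T_bf-f\|_p\asymp\Omega_p(f,b).\tag{3}
$$

*(b) For every $M$, there exist $b_0\in(0,1)$ and $n_0\in\mathbb N$ such that the following hold uniformly in $f\in\mathcal D_p(M)$, $b\le b_0$ and $n\ge n_0$. First,*

$$
R_n(f_{n,b},f)\gg(1+nb^{d/2})^{-1/2}.\tag{4}
$$

*If $p<2$ and $nb^{d/2}\ge1$, then*

$$
R_n(f_{n,b},f)\asymp\Omega_p(f,b)+(nb^{d/2})^{-1/2}.\tag{5}
$$

*If $p\ge2$, then*

$$
R_n(f_{n,b},f)^p\asymp\Omega_p(f,b)^p+\frac{G_1(f,b)}{(nb^{d/2})^{p/2}}+\frac{G_2(f,b)}{(nb^{d/2})^{p-1}}.\tag{6}
$$

The Hölder assumption of [4] can now be replaced by a condition that is both necessary and sufficient.

**Proposition 2.** *Let $p\in[1,\infty)$, $\beta\in(0,2]$, and let $b_n$ be given by (2). A density $f$ satisfies $R_n(f_{n,b_n},f)=\mathcal O(\varphi_n)$ if and only if*

$$
f\in L^p\quad\text{and}\quad\sup_{0<t\le1}t^{-\beta/2}\,\Omega_p(f,t)<\infty\tag{7}
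$$

*and, when $p>2$,*

$$
\int(f/w_0)^{p/2}<\infty\quad\text{and}\quad\sup_{0<t\le1}t^{\beta(p-2)/2}\,G_2(f,t)<\infty.\tag{8}
$$

Condition (7) suggests the following weighted Nikol'skii classes. For $q\in[1,\infty)$, let $\mathcal F_q(\beta,L)$ consist of the densities $f\in L^q$ such that $\Omega_q(f,t)\le Lt^{\beta/2}$ for all $t\in(0,1]$. Put $\mathcal F_\infty(\beta,L)=\Sigma(d,\beta,L)$. For $p>2$, write

$$
\beta_1=d\,\frac{p-3}{p-2},\qquad\beta_2=d\,\frac{p-3+2/q}{p-1}.
$$

Let $\mathcal B_{d,q}$ be the union of $[1,2]\times(0,2]$ and of the pairs $(p,\beta)\in(2,4)\times(0,2]$ such that

$$
\beta\ge\beta_1\ \text{ and }\ \beta\ge\beta_2,\quad\text{the second inequality being strict if }q=p\text{ or }\beta_1=\beta_2.
$$

**Proposition 3.** *Let $p\le q\le\infty$, $(p,\beta)\in\mathcal B_{d,q}$ and $L\in(0,\infty)$, and let $b_n$ be given by (2). Then*

$$
\limsup_{n\to\infty}\ \varphi_n^{-1}\sup_{f\in\mathcal F_q(\beta,L)}R_n(f_{n,b_n},f)<\infty.
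$$

*For $L$ large enough, $\mathcal F_q(\beta,L)$ contains $\Sigma(d,\beta,1)$, so that $f_{n,b_n}$ achieves the minimax rate over $\mathcal F_q(\beta,L)$.*

Proposition 1 is proved in Appendix A, and Propositions 2 and 3 in Appendix B.

**Remark 1.** For $q=\infty$, the region consists of the pairs with $\beta\le2$ and either $p\le3$, or $3<p<4$ and $\beta\ge d(p-3)/(p-2)$. This threshold is half the one stated in [4]. With strict inequality, it is already within reach of the interpolation argument of that paper, provided that the denominator $d+2\beta$ of its Eq. (A.7) is kept in the displays that follow. The same strict threshold appears in [19] for gamma kernels. The equality case, the converse in Proposition 5 and the classes with $q<\infty$ are not covered by those papers.

**Remark 2.** In the terminology of Ditzian and Ivanov [11], the lower bound in (3) is a strong converse inequality of type A. Such inequalities are known for univariate Bernstein polynomials [18, 22] and for the Bernstein–Durrmeyer operator on the simplex [9]. The latter operator is self-adjoint, which $T_b$ is not. The general plan of combining a second-order expansion with the smoothing effect of iterates comes from [11, 18]. Here that effect is obtained from the Cramér–Rao inequality for the Dirichlet family and from an inequality of Hara and Hino [15]; see Lemma A4.

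## 3. Non-minimaxity results

The first result shows that condition (7) cannot be avoided by changing the bandwidth. It also shows that the obstruction found in [4, Proposition 2] for one affine density is present at every non-uniform density.

**Proposition 4.** *Let $p\in[1,\infty)$ and let $f$ be a density.*

*(i) If $\beta\in(0,2]$ and $\inf_{b>0}R_n(f_{n,b},f)=\mathcal O(\varphi_n)$, then (7) holds. For $p\le2$, the two properties are therefore equivalent.*

*(ii) If $f$ is not uniform, then $\liminf_{n\to\infty}n^{2/(d+4)}\inf_{b>0}R_n(f_{n,b},f)>0$.*

The second result shows that no point can be added to $\mathcal B_{d,q}$.

**Proposition 5.** *Let $p\in[1,\infty)$, $p\le q\le\infty$, $\beta\in(0,2]$ and $L\in(0,\infty)$. If $(p,\beta)\notin\mathcal B_{d,q}$, then every sequence $(b_n)$ in $(0,\infty)$ satisfies*

$$
\lim_{n\to\infty}\ \varphi_n^{-1}\sup_{f\in\mathcal F_q(\beta,L)}R_n(f_{n,b_n},f)=\infty.
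$$

Both proofs are in Appendix B. With $q=\infty$, Propositions 3 and 5 decide every case left open in [4].

## 4. Regularity of the Dirichlet distributions

Before turning to examples, it is useful to express condition (7) without the operator $A$.

**Proposition 6.** *Let $f\in L^p$.*

*(i) For $p\in[1,\infty)$ and $\beta\in(0,2)$, condition (7) holds if and only if $E_m(f)_p=\mathcal O(m^{-\beta})$.*

*(ii) For $p\in(1,\infty)$, uniformly in $f$ and $t\in(0,1]$,*

$$
\Omega_p(f,t)\asymp\inf_g\Big\{\|f-g\|_p+t\sum_{i<j}\|s_is_j\partial_{ij}^2g\|_p\Big\}+tE_0(f)_p.\tag{9}
$$

*(iii) For $p\in(1,\infty)$ and $\beta=2$, condition (7) holds if and only if $s_is_j\partial_{ij}^2f\in L^p$ for all $i<j$, where derivatives are taken in the sense of distributions on the open simplex.*

The proof is in Appendix C. The infimum in (9) is equivalent, for small $t$, to the second-order Ditzian–Totik modulus of smoothness at step $\sqrt t$ [2, 12]; this fact is not used below. By (iii) and Proposition 4, some bandwidth sequence gives a mean integrated squared error $\mathcal O(n^{-4/(d+4)})$ if and only if $f$ and all the $s_is_j\partial_{ij}^2f$ are square integrable.

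Now let $f=c\prod_is_i^{\alpha_i}$ be a non-uniform Dirichlet density in $L^p$, so that $\alpha_i>-1/p$ for all $i$. Label the coordinates so that $\alpha_1$ is the smallest nonzero exponent, and put $\gamma=\alpha_1+1/p$. It will be shown that, as $t\to0$,

$$
\Omega_p(f,t)\asymp\theta(t):=\begin{cases}t^\gamma&\text{if }\gamma<1,\\ t|\ln t|^{1/p}&\text{if }\gamma=1,\\ t&\text{if }\gamma>1.\end{cases}\tag{10}
$$

For a function $F$ on $[0,1]$, set $[F]=\|F\|_{L^p[0,1]}+\sup_{y\ge1/(d+1)}|F(y)|$. Splitting the simplex according to the largest coordinate gives $\|\prod_iF_i(s_i)\|_p\ll\prod_i[F_i]$. The quantities $[y^{\alpha_i}]$ and $[(y+t)^{\alpha_i}]$ are bounded. If $\alpha_i\ne0$, separate consideration of $y\le t$ and $y>t$ gives

$$
[y^{\alpha_i}-(y+t)^{\alpha_i}]+t\,[(y+t)^{\alpha_i-1}]\ll\theta(t).
$$

The function $g=c\prod_i(s_i+t)^{\alpha_i}$ satisfies $|Ag|\ll g\sum_{i:\alpha_i\ne0}(s_i+t)^{-1}$, whence $t\|Ag\|_p\ll\theta(t)$. Changing one factor at a time gives $\|f-g\|_p\ll\theta(t)$. This proves the upper bound in (10).

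For $\gamma>1$, the lower bound follows from $\Omega_p(f,t)\ge t\,\Omega_p(f,1)\gg tE_0(f)_p$; see (A.3). For $\gamma\le1$, use the identity

$$
T_bf(s)=c\,\frac{\Gamma(1/b+d+1)}{\Gamma(1/b+d+1+\sum_i\alpha_i)}\prod_i\frac{\Gamma(s_i/b+1+\alpha_i)}{\Gamma(s_i/b+1)}.
$$

On the set where $s_1\ge b$ and all other coordinates exceed $1/(2d+2)$, Stirling's expansion yields

$$
\frac{T_bf(s)}{f(s)}=1+\frac{\alpha_1(\alpha_1+1)\,b}{2s_1}+\mathcal O(b^2/s_1^2+b).
$$

Since $\alpha_1(\alpha_1+1)\ne0$, one has $|T_bf-f|\gg bs_1^{\alpha_1-1}$ on the part of this set where $Cb\le s_1\le1/C$, for $C$ large. Integration and (3) complete the proof of (10).

**Proposition 7.** *Let $p\in[1,\infty)$. Let $f$ be a Dirichlet density whose parameters $u_1,\dots,u_{d+1}$ exceed $(p-1)/\min(p,2)$ and are not all equal to $1$. Put $\gamma=\min\{u_i:u_i\ne1\}-1+1/p$. Then, as $n\to\infty$,*

$$
\inf_{b>0}R_n(f_{n,b},f)\asymp\begin{cases}n^{-2\gamma/(d+4\gamma)}&\text{if }\gamma<1,\\ n^{-2/(d+4)}(\ln n)^{d/\{p(d+4)\}}&\text{if }\gamma=1,\\ n^{-2/(d+4)}&\text{if }\gamma>1.\end{cases}
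$$

*Proof.* Here $\alpha_i=u_i-1>-1/p$. If $p\ge2$, then $fw_0^{1-p}$ is integrable, and hence so is $(f/w_0)^{p/2}\le f^p+fw_0^{1-p}$. By (4) and (6), relation (5) then holds for these $p$ as well. By (3) and (4), the risk is bounded away from zero when $b>b_0$ or $nb^{d/2}<1$. It remains to minimize $\theta(b)+(nb^{d/2})^{-1/2}$, which gives the stated rates. $\square$

The Hölder exponent assigned to $f$ in [4, Section 4] is $\min_iu_i-1$. The exponent that governs the risk is instead $\min(2\gamma,2)$. For instance, the best possible rate under $L^2$ loss is reached once all $u_i>3/2$, whereas the Hölder condition requires non-integer parameters to be at least $3$. Under $L^1$ loss, Proposition 7 covers every non-uniform Dirichlet density, bounded or not.

## 5. Conclusion

The $L^p$ risk of the Dirichlet kernel estimator at a given density is governed by the functional $\Omega_p$ and, when $p\ge2$, by two integrals that give extra weight to the boundary. This description identifies the densities estimated at the rate (1), and the classes $\mathcal F_q(\beta,L)$ with $q\ge p$ over which this rate holds uniformly.

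Data-driven bandwidths and the supremum norm were not considered. Moreover, for $q<\infty$, Proposition 5 says only that the Dirichlet kernel estimator misses the rate (1). It does not say whether another estimator attains it over $\mathcal F_q(\beta,L)$.

## Appendix A. Proof of Proposition 1

For $b\in(0,1]$, set

$$
v_b=b^{d/2}w_b,\qquad\sigma_{ij}(s)=\sqrt{s_is_j},\qquad\rho(s,x)^2=\sum_i(\sqrt{s_i}-\sqrt{x_i})^2,\qquad D_b=1+\rho/\sqrt b.
$$

One has $\sqrt{x_i+b}\le D_b(s,x)\sqrt{s_i+b}$. Also, $D_b(s,x)\le R$ implies $|s_i-x_i|\le3R^2\sqrt{b(x_i+b)}$. Computing volumes in the $d$ coordinates that remain when a largest coordinate of $x$ is omitted, one gets

$$
v_b(x)\le D_b(s,x)^{d+1}v_b(s),\qquad\operatorname{vol}\{s:D_b(s,x)\le R\}\ll R^{2d}v_b(x)\quad(R\ge1).\tag{A.1}
$$

Hence, for $\nu\ge3d+2$, the kernels $D_b(s,x)^{-\nu}/v_b(s)$ and $D_b(s,x)^{-\nu}/v_b(x)$ have bounded integrals in each variable. By Schur's test, they define operators on $L^r$, $1\le r\le\infty$, that are bounded uniformly in $b$. A family of kernels $H$ is called *$b$-localized* if $|H(s,x)|\le C_\nu D_b(s,x)^{-\nu}/v_b(s)$ for every $\nu$, with $C_\nu$ independent of $b$. By (A.1), $v_b(s)$ may be replaced by $v_b(x)$ in this definition.

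Let $\xi$ have density $K_b(s,\cdot)$ and mean $\mu$. The formulas for Dirichlet moments show that $T_b\Pi_m\subset\Pi_m$ and that

$$
\mu-s=\frac{b\sum_{i<j}(s_j-s_i)(\mathbf e_i-\mathbf e_j)}{1+(d+1)b},\qquad\operatorname{cov}(\xi)=\frac{b\sum_{i<j}\mu_i\mu_j(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^\top}{1+(d+2)b}.\tag{A.2}
$$

Four lemmas are needed. They are proved in Sections A.3–A.6.

**Lemma A1.** *Fix $r\ge1$ and $a\ge0$, and let $b\in(0,1]$.*

*(a) The kernel $K_b$ is $b$-localized, and $K_b(s,x)^r\asymp v_b(s)^{1-r}K_{b/r}(s,x)$.*

*(b) One has $\int K_b(s,x)\,ds\le\kappa_b:=\prod_{i=1}^d(1+ib)$. Consequently, the operators $T_b^k$ with $kb\le1$ are uniformly bounded on $L^1$, $L^p$ and $L^\infty$.*

*(c) For small $b$, uniformly in $x$ in the open simplex, $\int v_b(s)^{-a}K_b(s,x)\,ds\asymp v_b(x)^{-a}\ell_b(x)$.*

**Lemma A2.** *There are operators $V_m:L^1\to\Pi_{2m}$, $m\ge1$, with $m^{-2}$-localized kernels, that fix the elements of $\Pi_m$ and commute with $A$ on polynomials. For every polynomial $g$ and every $f\in L^p$,*

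$$
\|g-V_mg\|_p\ll m^{-2}\|Ag\|_p\quad(m\ge2),\qquad E_m(f)_p\ll\Omega_p\{f,(m+1)^{-2}\}\quad(m\ge0).\tag{A.3}
$$

*Moreover, for $g\in\Pi_m$ with $m\ge1$, edges $e_1,\dots,e_k$ with $k\le3$, and $1\le q\le r\le\infty$,*

$$
\Big\|\Big\{\prod_{l=1}^k(\sigma_{e_l}+1/m)\Big\}\partial_{e_1}\cdots\partial_{e_k}g\Big\|_p\ll m^k\|g\|_p,\qquad\|g\|_r\ll m^{2d(1/q-1/r)}\|g\|_q.\tag{A.4}
$$

**Lemma A3.** *If $1\le m\le b^{-1/2}$ and $g\in\Pi_m$, then $\|T_bg-g-bAg\|_p\ll(m\sqrt b)^3\|g\|_p$.*

**Lemma A4.** *Fix $\delta\in(0,1]$. If $\delta/4\le m\sqrt b\le1$ and $1\le k\le1/b$, then for all $f\in L^p$,*

$$
\|(I-V_m)T_b^kf\|_p\ll k^{-1/p}E_m(f)_p.
$$

### A.1. Proof of Part (a) assuming Lemmas A1–A4

*Polynomials of low degree.* Let $g\in\Pi_{2^J}$ with $2^J\sqrt b\le1$. Let $g_{-1}$ be a best constant approximation to $g$ in $L^p$. For $0\le j\le J$, let $g_j$ be a best approximation from $\Pi_{2^j}$, so that $g_J=g$. By (A.3), $\|g_j-g_{j-1}\|_p\ll4^{-j}\|Ag\|_p$. The operator $T_b-I-bA$ annihilates constants. Applying Lemma A3 to each difference and summing therefore gives

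$$
\|T_bg-g-bAg\|_p\le C_1\,2^J\sqrt b\;b\|Ag\|_p.
$$

Fix $\delta\in(0,1]$ with $C_1\delta\le1/2$. For $b\le\delta^2/16$, let $m$ be the largest power of $2$ such that $2m\sqrt b\le\delta$. Then $m\ge2$, $m\sqrt b>\delta/4$, and

$$
\tfrac12b\|Ag\|_p\le\|T_bg-g\|_p\le\tfrac32b\|Ag\|_p\qquad(g\in\Pi_{2m}).\tag{A.5}
$$

*Upper bound for small $b$.* For any polynomial $g$, apply (A.5) to $V_mg$ and use $AV_mg=V_mAg$ and (A.3). This gives

$$
\|T_bf-f\|_p\ll\|f-g\|_p+\|g-V_mg\|_p+b\|V_mAg\|_p\ll\|f-g\|_p+b\|Ag\|_p.
$$

Taking the infimum over $g$ yields the upper bound in (3).

*Lower bound for small $b$.* Taking $g=V_mf$ in (A.5), one finds

$$
\Omega_p(f,b)\le\|f-g\|_p+2\|T_bg-g\|_p\ll\|f-V_mf\|_p+\|T_bf-f\|_p.
$$

For $k\le1/b$, write

$$
f-V_mf=(I-V_m)\sum_{j=0}^{k-1}T_b^j(f-T_bf)+(I-V_m)T_b^kf.
$$

By Lemmas A1(b) and A4, and because $E_m(f)_p\ll\Omega_p(f,b)$ by (A.3),

$$
\Omega_p(f,b)\le C_2\big\{k\|T_bf-f\|_p+k^{-1/p}\Omega_p(f,b)\big\},
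$$

where $C_2$ does not depend on $k$. Fix $k$ such that $C_2k^{-1/p}\le1/2$. The last term can then be absorbed, which proves (3) for $b\le b_1:=\min(1/k,\delta^2/16)$.

*Large $b$.* For $b\ge b_1$, (A.3) gives $\Omega_p(f,b)\asymp E_0(f)_p$. In this range,

$$
\prod_ix_i^{1/b_1}\ll K_b(s,x)\ll1.
$$

The upper bound implies $\|T_bf-f\|_p\ll E_0(f)_p$. Write $\operatorname{osc}(h)=\sup h-\inf h$. The lower bound implies $\operatorname{osc}(T_bh)\le(1-\varepsilon)\operatorname{osc}(h)$ for all bounded $h$, with a fixed $\varepsilon>0$. Thus

$$
\operatorname{osc}(T_bf)\le\operatorname{osc}\{T_b(f-T_bf)\}+\operatorname{osc}(T_b^2f)\le C\|f-T_bf\|_1+(1-\varepsilon)\operatorname{osc}(T_bf).
$$

It follows that $E_0(f)_p\le\|f-T_bf\|_p+\operatorname{osc}(T_bf)\ll\|f-T_bf\|_p$. $\square$

### A.2. Proof of Part (b)

Put $Z=f_{n,b}-T_bf$. Jensen's inequality gives $R_n(f_{n,b},f)\ge\|T_bf-f\|_p$. By the triangle inequality and Part (a), one has, for every $b>0$,

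$$
R_n(f_{n,b},f)^p\asymp\Omega_p(f,b)^p+\mathsf E\|Z\|_p^p.\tag{A.6}
$$

For fixed $s$, write $Y_k=K_b(s,X_k)$ and $v=v_b(s)$. Lemma A1(a) gives $Y_k\ll1/v$ and $\mathsf EY_1^r\asymp v^{1-r}T_{b/r}f(s)$.

*Proof of (4).* Let $f_M=f\mathbf 1_{\{f\le M\}}$ and $\Xi=\sum_kY_k^2\mathbf 1_{\{f(X_k)\le M\}}$. Then

$$
\mathsf E\Xi\asymp\frac nv\,T_{b/2}f_M(s)\ll\frac nv,\qquad\mathsf E\Xi^2\ll(\mathsf E\Xi)^2+v^{-2}\,\mathsf E\Xi\ll\frac{1+nv}{v^2}\,\mathsf E\Xi.
$$

By Hölder's inequality and $v\ll b^{d/2}$,

$$
\mathsf E\sqrt\Xi\ge\frac{(\mathsf E\Xi)^{3/2}}{(\mathsf E\Xi^2)^{1/2}}\gg\frac{n\,T_{b/2}f_M(s)}{(1+nb^{d/2})^{1/2}}.
$$

The Marcinkiewicz–Zygmund inequality gives

$$
n\,\mathsf E|Z(s)|\gg\mathsf E\Big\{\sum_k(Y_k-\mathsf EY_k)^2\Big\}^{1/2}\ge\mathsf E\sqrt\Xi-\sqrt n\,T_bf(s).
$$

Now $\int T_bf\ll1$. Also, $\ell_{b/2}=1$ outside a set of volume $\mathcal O(b)$, so Lemma A1(c) yields $\int T_{b/2}f_M\asymp\int\ell_{b/2}f_M\ge1/4$ for small $b$. Therefore

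$$
\mathsf E\|Z\|_1\ge c(1+nb^{d/2})^{-1/2}-Cn^{-1/2}.
$$

The ratio of the second term to the first is of order $(1/n+b^{d/2})^{1/2}$. For suitable $b_0$ and $n_0$, it follows that

$$
\mathsf E\|Z\|_p^p\gg(1+nb^{d/2})^{-p/2}\gg n^{-p/2},\tag{A.7}
$$

which proves (4).

*Proof of (5).* When $p<2$, one has $1/w_0\in L^p$. By the Jensen and Cauchy–Schwarz inequalities,

$$
\mathsf E\|Z\|_p^p\ll\int\Big(\frac{T_{b/2}f}{nv_b}\Big)^{p/2}\le\frac{\|T_{b/2}f\|_p^{p/2}\|1/w_0\|_p^{p/2}}{(nb^{d/2})^{p/2}}\ll(nb^{d/2})^{-p/2}.
$$

Together with (A.6) and (A.7), this gives (5).

*Proof of (6).* For $p\ge2$, Rosenthal's two-sided inequality [21] reads

$$
\mathsf E|Z(s)|^p\asymp n^{-p/2}\{\mathsf{var}(Y_1)\}^{p/2}+n^{1-p}\,\mathsf E|Y_1-\mathsf EY_1|^p.
$$

Hence

$$
\mathsf E|Z(s)|^p+n^{-p/2}\{T_bf(s)\}^p\asymp n^{-p/2}(\mathsf EY_1^2)^{p/2}+n^{1-p}\,\mathsf EY_1^p.
$$

After integration, the second term on the left is $\mathcal O(n^{-p/2})$, so it is absorbed by the first in view of (A.7). Thus

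$$
\mathsf E\|Z\|_p^p\asymp J_1+J_2,\qquad J_1=\int\Big(\frac{T_{b/2}f}{nv_b}\Big)^{p/2},\qquad J_2=\int\frac{T_{b/p}f}{(nv_b)^{p-1}}.
$$

Let $I_1=\int\ell_b\{f/(nv_b)\}^{p/2}$ and $I_2=\int\ell_bf\,(nv_b)^{1-p}$ be the last two terms of (6). Note that $v_{b/r}\asymp v_b$ and $\ell_{b/r}\asymp\ell_b$ for fixed $r$. Fubini's theorem and Lemma A1(c) give $J_2\asymp I_2$. Since $(T_{b/2}f)^{p/2}\le T_{b/2}(f^{p/2})$, they also give $J_1\ll I_1$.

Conversely, the part of $I_1$ coming from $\{f\le2T_{b/2}f\}$ is at most $2^{p/2}J_1$, because $\ell_b\le1$. On the complement, $f\le2|f-T_{b/2}f|$. The inequality $y^{p/2}\le y^p+y$ with $y=nv_bf$ gives $\{f/(nv_b)\}^{p/2}\le f^p+f(nv_b)^{1-p}$. Consequently,

$$
I_1\ll J_1+\|f-T_{b/2}f\|_p^p+I_2\ll J_1+J_2+\Omega_p(f,b)^p.
$$

Relation (6) now follows from (A.6). $\square$

### A.3. Proof of Lemma A1

(a) Set $\psi(y,z)=y\ln(y/z)-y+z$ and $\Psi(s,x)=\sum_i\psi(s_i,x_i)$. Then $K_b(s,x)=K_b(s,s)e^{-\Psi(s,x)/b}$. Stirling's formula, in the form $\Gamma(y+1)\asymp(y+1)^{1/2}(y/e)^y$ for $y\ge0$, gives

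$$
K_b(s,x)\asymp v_b(s)^{-1}e^{-\Psi(s,x)/b}.\tag{A.8}
$$

The inequality $\ln u\le u-1$ implies $(\sqrt y-\sqrt z)^2\le\psi(y,z)\le(y-z)^2/z$. In particular $\Psi\ge\rho^2$, and both claims follow.

(b) Hara and Hino [15, Theorem 1.2] proved that for $\alpha\in(0,1]$, $k\in\mathbb N$ and $y,z\ge0$,

$$
\alpha\sum_{j=0}^k\binom{\alpha k}{\alpha j}y^{\alpha j}z^{\alpha(k-j)}\le(y+z)^{\alpha k}.
$$

Put $h_y(u)=y^u/\Gamma(u+1)$ for $u\ge0$. Letting $k\to\infty$ with $\alpha k$ fixed gives the convolution inequality $h_y*h_z\le h_{y+z}$ on $[0,\infty)$. With $N=1/b$, it follows that

$$
\int K_b(s,x)\,ds=\frac{\Gamma(N+d+1)}{N^d}\,(h_{x_1}*\dots*h_{x_{d+1}})(N)\le\frac{\Gamma(N+d+1)}{N^d\,\Gamma(N+1)}=\kappa_b.
$$

Since $\int K_b(s,x)\,dx=1$, the norm of $T_b$ on each Lebesgue space is at most $\kappa_b$. Finally, $\kappa_b^k\ll1$ when $kb\le1$.

(c) By symmetry, assume $x_{d+1}\ge1/(d+1)\ge b$. Put

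$$
\tau_i=\frac{\sqrt{b(x_i+b)}}{1+\max\{0,\ln(b/x_i)\}},\qquad\text{so that}\qquad\tau_1\cdots\tau_d\asymp v_b(x)\ell_b(x).
$$

By (A.1), (A.8) and $\Psi\ge\rho^2$,

$$
v_b(s)^{-a}K_b(s,x)\ll v_b(x)^{-a-1}\prod_{i=1}^de^{-\psi(s_i,x_i)/(2b)}.
$$

The integral of the $i$th factor over $s_i\ge0$ is $\ll\tau_i$. For $x_i>b$, this follows from $\psi(s_i,x_i)\ge(\sqrt{s_i}-\sqrt{x_i})^2$. For $x_i\le b$, put $\Lambda=\ln(b/x_i)$ and use

$$
\psi(by,x_i)/b=y\Lambda+y\ln y-y+x_i/b\ge(1+\Lambda)y-e.\tag{A.9}
$$

This proves the upper bound.

For the lower bound, consider the box defined, for $i\le d$, by $s_i\in[x_i,x_i+\tau_i]$ if $x_i>b$ and $s_i\in[0,\tau_i]$ otherwise. On it, $|s_{d+1}-x_{d+1}|\ll\sqrt b$, so the box lies in $\mathcal S_d$ for small $b$. The bound $\psi(y,z)\le(y-z)^2/z$ and the identity in (A.9) show that $\Psi\ll b$ there. Hence $D_b\ll1$, and the integrand is $\gg v_b(x)^{-a-1}$ on a set of volume $\tau_1\cdots\tau_d$. $\square$

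### A.4. Proof of Lemma A2

Let $W=s_1\cdots s_{d+1}$. Three known facts are used.

**(F1)** For $\alpha\in\{0,1\}$, the operator $\sum_{i<j}W^{-\alpha}\partial_{ij}(W^\alpha s_is_j\partial_{ij})$ acts on the orthogonal polynomials of degree $k$ for the weight $W^\alpha$ as multiplication by $-k\{k+d+(d+1)\alpha\}$; see [13, Section 5.3] and [14]. For $\alpha=1$, this operator is $2A$.

**(F2)** Let $P_k(s,x)$ be the reproducing kernel of the orthogonal polynomials of degree $k$ for the weight $W$. If $a\in C^\infty[0,\infty)$ equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$, then for every $\nu$,

$$
\Big|\sum_ka(k/m)P_k(s,x)\Big|\le\frac{C_{a,\nu}\,m^d\{1+m\rho(s,x)\}^{-\nu}}{\{w_{m^{-2}}(s)\,w_{m^{-2}}(x)\}^{3/2}};
$$

see [16, Section 7] and [14, Proposition 3.3]. The distance used there, $\arccos\sum_i\sqrt{s_ix_i}$, is equivalent to $\rho$.

**(F3)** For fixed $\alpha,\alpha'\ge0$ and univariate polynomials $h$ of degree at most $m$,

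$$
\|y^{\alpha+1/2}(1-y)^{\alpha'+1/2}h'\|_{L^p[0,1]}\ll m\,\|y^\alpha(1-y)^{\alpha'}h\|_{L^p[0,1]};
$$

see [12, Chapter 8]. For $g\in\Pi_m$, Markov's inequality $\|\partial_eg\|_p\ll m^2\|g\|_p$ holds on $\mathcal S_d$; see [10].

For a compactly supported function $a$, let $M_{a,m}$ be the operator with kernel $\sum_ka(k/m)P_k(s,x)W(x)$. When $a$ is as in (F2), this kernel is $m^{-2}$-localized, by (A.1) and $W\le w_{m^{-2}}^2$. Fix such a function $\eta$ that vanishes on $[4/3,\infty)$, and put $V_m=M_{\eta,m}$. The algebraic properties of $V_m$ follow from its definition and (F1).

Any smooth $a$ supported in $[1,2]$ equals $(\eta+a)-\eta$, so $\sup_m\|M_{a,m}\|_{L^p\to L^p}<\infty$. By the Banach–Steinhaus theorem, this bound is uniform over bounded subsets of the Fréchet space of such functions. One such subset is

$$
a_m(t)=\frac{2m\,[\eta\{tm/(m+1)\}-\eta(t)]}{t\{t+(2d+1)/m\}},\qquad m\ge2.
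$$

By (F1), $V_{m+1}g-V_mg=-m^{-3}M_{a_m,m}Ag$ for every polynomial $g$. Since $V_mg=g$ for large $m$, summation gives the first part of (A.3).

On the finite-dimensional space $\Pi_4$, the null space of $A$ consists of the constants. Hence $E_0(V_2g)_p\ll\|AV_2g\|_p\ll\|Ag\|_p$. It follows that $E_m(g)_p\ll(m+1)^{-2}\|Ag\|_p$ for all $m\ge0$, which implies the second part of (A.3).

On a segment parallel to $\mathbf e_i-\mathbf e_j$, put $y=s_i/(s_i+s_j)$. Then $\sigma_{ij}\partial_{ij}=\sqrt{y(1-y)}\,\partial_y$. Any product $\omega$ of functions $\sigma_e$ restricts to a constant multiple of $y^\alpha(1-y)^{\alpha'}$. Thus (F3) and Fubini's theorem give $\|\omega\sigma_e\partial_eg\|_p\ll m\|\omega g\|_p$ for $g\in\Pi_m$. Now expand the product in (A.4). In each term, remove the derivatives that carry a factor $\sigma_e$ by this inequality, and then the others by Markov's inequality. This gives the first part of (A.4).

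The second part follows from $g=V_mg$ and the Riesz–Thorin theorem, because $V_m$ is uniformly bounded on every Lebesgue space and its kernel is $\mathcal O(m^{2d})$. $\square$

### A.5. Proof of Lemma A3

Expand $g(\xi)$ about $s$ to second order. By (A.2), the expectation of the Taylor polynomial differs from $g(s)+bAg(s)$ by at most

$$
Cb^2\Big\{\sum_e|\partial_eg(s)|+\sum_{e,e'}|\partial_e\partial_{e'}g(s)|\Big\}.
$$

By Markov's inequality, the $L^p$ norm of this error is $\ll b^2m^4\|g\|_p\le(m\sqrt b)^3\|g\|_p$.

To treat the remainder, write $x-s=\sum_{i<j}(x_is_j-x_js_i)(\mathbf e_i-\mathbf e_j)$. Both $\sqrt{x_is_j}$ and $\sqrt{x_js_i}$ lie within $\rho=\rho(s,x)$ of $\sigma_{ij}(s)$. Therefore

$$
|x_is_j-x_js_i|\le4\rho\{\sigma_{ij}(s)+\rho\}\le4\sqrt b\,\{\sigma_{ij}(s)+\sqrt b\}D_b(s,x)^2.
$$

The Lagrange remainder at $x$ is thus bounded by a finite sum of terms

$$
Cb^{3/2}D_b(s,x)^6\,\omega(s)|h(y)|,\qquad\omega=\prod_{l=1}^3(\sigma_{e_l}+\sqrt b),\qquad h=\partial_{e_1}\partial_{e_2}\partial_{e_3}g,
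$$

where $y$ lies on the segment from $s$ to $x$. The dependence on $y$ is removed as in the usual treatment of Peetre's maximal function. Since $\rho(s,y)\le\rho(s,x)$, one has $D_b(s,z)\le D_b(s,x)D_b(y,z)$ for every $z$. Since $|\sigma_e(s)-\sigma_e(z)|\le2\rho(s,z)$, one has $\omega(s)\le8D_b(s,z)^3\omega(z)$. Finally, $h=V_{m'}h$ for $m'=\lceil b^{-1/2}\rceil$, and the kernel of $V_{m'}$ is $b$-localized. With $\nu=3d+2$, these facts give

$$
\omega(s)|h(y)|\ll D_b(s,x)^{\nu+3}H(s),\qquad H(s)=\int\frac{\omega(z)|h(z)|}{D_b(s,z)^\nu\,v_b(z)}\,dz.
$$

By Schur's test, $\sqrt b\le1/m$ and (A.4), one has $\|H\|_p\ll\|\omega h\|_p\ll m^3\|g\|_p$. By Lemma A1(a), $\mathsf ED_b(s,\xi)^{\nu+9}\ll1$. The expected remainder therefore has $L^p$ norm $\ll b^{3/2}m^3\|g\|_p$. $\square$

### A.6. Proof of Lemma A4

*A contraction in $L^2$.* The score $\partial_{ij}\ln K_b(s,\xi)$, where the derivative acts on $s$, is the centered version of $b^{-1}\ln(\xi_i/\xi_j)$. The variable $\xi_i/\xi_j$ is a ratio of independent gamma variables with shapes $s_i/b+1$ and $s_j/b+1$. The logarithm of a gamma variable with shape $y+1$ has variance $\sum_{l\ge1}(y+l)^{-2}\le1/y$. The variance of the score is thus at most $(1/s_i+1/s_j)/b$. For a polynomial $u$, the Cramér–Rao inequality gives

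$$
s_is_j(\partial_{ij}T_bu)^2\le\frac{s_i+s_j}b\,\{T_b(u^2)-(T_bu)^2\}.
$$

Sum over $i<j$, note that $\sum_{i<j}(s_i+s_j)=d$, and integrate. On the left, integrate by parts and use (F1) with $\alpha=0$. On the right, use Lemma A1(b). The result is

$$
m^2E_m(T_bu)_2^2\le\frac db\big(\kappa_b\|u\|_2^2-\|T_bu\|_2^2\big)\le\frac db\big\{\kappa_b\|u\|_2^2-E_m(T_bu)_2^2\big\}.
$$

This extends to $u\in L^2$ by density. Because $T_b\Pi_m\subset\Pi_m$, any element of $\Pi_m$ may be subtracted from $u$. Hence

$$
E_m(T_bu)_2^2\le\frac{\kappa_b}{1+bm^2/d}\,E_m(u)_2^2.
$$

Put $\lambda=\{1+\delta^2/(16d)\}^{-1/2}<1$. Since $\kappa_b^k\ll1$, iteration gives

$$
\|(I-V_m)T_b^{k-1}u\|_2\ll E_m(T_b^{k-1}u)_2\ll\lambda^k\|u\|_2.\tag{A.10}
$$

*Passage to $L^1$.* This step uses the familiar device of applying an $L^2$ bound near the diagonal and a moment bound away from it. The operator $U_k=(I-V_m)T_b^k$ satisfies $U_kf=\int f(x)z_x\,dx$, where $z_x=(I-V_m)T_b^{k-1}K_b(\cdot,x)$. As $\|K_b(\cdot,x)\|_2^2\ll1/v_b(x)$, (A.10) gives $\|z_x\|_2\ll\lambda^kv_b(x)^{-1/2}$.

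Write $\rho_x=\rho(\cdot,x)$. The triangle inequality for $\rho$, localization and Lemma A1(b) give $\|\rho_xK_b(\cdot,x)\|_1\ll\sqrt b$ and

$$
\|\rho_xT_bu\|_1\le\kappa_b\|\rho_xu\|_1+C\sqrt b\,\|u\|_1,\qquad\|\rho_xV_mu\|_1\ll\|\rho_xu\|_1+\sqrt b\,\|u\|_1.
$$

By iteration, $\|\rho_xz_x\|_1\ll k\sqrt b$. Split the simplex according to whether $\rho_x\le k^2\sqrt b$. Use the Cauchy–Schwarz inequality and (A.1) on the first part, and the moment bound on the second. This yields

$$
\|z_x\|_1\ll k^{2d}\lambda^k+1/k\ll1/k.
$$

Thus $U_k$ has norm $\mathcal O(1/k)$ on $L^1$ and $\mathcal O(1)$ on $L^\infty$. By the Riesz–Thorin theorem, its norm on $L^p$ is $\mathcal O(k^{-1/p})$. Since $U_k$ vanishes on $\Pi_m$, the lemma follows. $\square$

## Appendix B. Proof of Propositions 2–5

Put $t_n=n^{-2/(d+2\beta)}$. If $b\asymp t_n$, then $nb^{d/2}\asymp b^{-\beta}$ and $\varphi_n\asymp b^{\beta/2}$. For large $n$, uniformly over $\mathcal D_p(M)$, Proposition 1 then gives

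$$
\Big\{\frac{R_n(f_{n,b},f)}{\varphi_n}\Big\}^p\asymp\{b^{-\beta/2}\Omega_p(f,b)\}^p+\begin{cases}1&\text{if }p<2,\\ G_1(f,b)+b^{\beta(p-2)/2}G_2(f,b)&\text{if }p\ge2.\end{cases}\tag{B.1}
$$

### B.1. Proof of Proposition 2

The estimator is bounded for fixed $b$, so the risk is infinite unless $f\in L^p$. For $f\in L^p$, apply (B.1). By monotone convergence, $G_1(f,b)$ increases to $\int(f/w_0)^{p/2}$ as $b\downarrow0$. The quantities $\Omega_p(f,t)$ and $G_2(f,t)$ change by at most a constant factor when $t$ changes by a factor of at most $2$, and $b_{n+1}/b_n\to1$. Boundedness along $(b_n)$ is therefore equivalent to boundedness on $(0,1]$.

This proves the result for $p\ne2$, and the necessity of (7) for $p=2$. Sufficiency for $p=2$ is the case $p=q=2$ of Proposition 3, which is proved next. $\square$

### B.2. Proof of Proposition 3

First let $q<\infty$ and $f\in\mathcal F_q(\beta,L)$. By (A.3), $E_m(f)_q\ll(m+1)^{-\beta}$. As $\int f=1$, the case $m=0$ gives $\|f\|_q\ll1$. Taking differences of best approximations, write $f=\sum_{j\ge0}h_j$ with $h_j\in\Pi_{2^j}$ and $\|h_j\|_q\ll2^{-j\beta}$. By (A.4), for $r\in[q,\infty]$,

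$$
\|h_j\|_r\ll2^{j\zeta_r},\qquad\zeta_r=2d(1/q-1/r)-\beta.\tag{B.2}
$$

Hence $\|f\|_r\ll1$ whenever $\zeta_r<0$. This holds for some $r>q$, so the class lies in some $\mathcal D_p(M)$. Moreover, $\Omega_p\le\Omega_q$. By (B.1), it remains to bound the two integrals when $2\le p<4$.

*The term $G_1$.* Put $\beta_3=d(1+2/q-4/p)$. If $p=2$, then $\beta_3\le0$. If $p>2$, then

$$
\beta_2-\beta_3=2d\,(1/p-1/q)\,\frac{p-2}{p-1}.
$$

In both cases, $(p,\beta)\in\mathcal B_{d,q}$ implies $\beta>\beta_3$. As $p<4$, one can choose $r\ge q$ with $\zeta_r<0$ and $1/r<2/p-1/2$. Define $r^*<2$ by $1/r^*=2/p-1/r$. Hölder's inequality gives

$$
G_1(f,b)^{2/p}\le\|f\|_r\|1/w_0\|_{r^*}\ll1.
$$

This also settles the case $p=2$, where $G_2=G_1$.

*The term $G_2$ for $p>2$.* Put $a_r=p-3+2/r$, and let $r'$ be the exponent conjugate to $r$. Splitting the simplex according to the largest coordinate gives

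$$
\|w_b^{1-p}\|_{r'}\ll\Big\{\int_0^1(y+b)^{-(p-1)r'/2}\,dy\Big\}^{d/r'}.
$$

This is $\mathcal O(b^{-da_r/2})$ if $a_r>0$, and at most a power of $|\ln b|$ otherwise. If $a_q\le0$, Hölder's inequality with $r=q$ already gives $G_2(f,b)\ll b^{-\beta(p-2)/2}$.

Suppose that $a_q>0$, and take $r\in[q,\infty]$ with $a_r>0$. Apply Hölder's inequality and (B.2) to each $\int|h_j|w_b^{1-p}$, with exponent $q$ if $4^j>1/b$ and exponent $r$ otherwise. Then

$$
G_2(f,b)\ll b^{(\beta-da_q)/2}+b^{-da_r/2}\sum_{4^j\le1/b}2^{j\zeta_r}.
$$

The first term is $\mathcal O(b^{-\beta(p-2)/2})$ because $\beta\ge\beta_2$. If $\zeta_r>0$, the second term has the same order as the first. It has order $b^{-da_r/2}$ if $\zeta_r<0$, with an extra factor $|\ln b|$ if $\zeta_r=0$.

When $\beta>\beta_1$, one has $da_\infty<\beta(p-2)$ and $a_q>0$, so $r$ can be chosen with $0<da_r<\beta(p-2)$. When $\beta=\beta_1$, choose $r=\infty$. Then $da_r=\beta(p-2)$ and $\zeta_r=(p-1)(\beta_2-\beta)$, which is negative by the definition of $\mathcal B_{d,q}$. In both cases, $G_2(f,b)\ll b^{-\beta(p-2)/2}$, as required.

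*Hölder balls.* The densities in $\Sigma(d,\beta,L)$ are uniformly bounded, and so are their gradients if $\beta>1$ [4, Remark A1]. By (A.2), $\|\mathsf E\xi-s\|_1\ll b$ and $\mathsf E\|\xi-s\|_1^\beta\ll b^{\beta/2}$. Taylor's formula gives $|T_bf-f|\ll b^{\beta/2}$ for $b\le1$. By (3), $\Sigma(d,\beta,L)\subset\mathcal F_q(\beta,L')$ for every finite $q$ and some $L'$.

This inclusion and (1) prove the last assertion of the proposition. The inclusion also settles the case $q=\infty$, because each point of $\mathcal B_{d,\infty}$ belongs to $\mathcal B_{d,q}$ for all large finite $q$. $\square$

### B.3. Proof of Proposition 4

One may assume that $f\in L^p$. Suppose that $R_n(f_{n,b_n},f)\ll\varphi_n$ for some sequence $(b_n)$. By (4), for large $n$ either $b_n>b_0$ or $1+nb_n^{d/2}\gg\varphi_n^{-2}$. In both cases $b_n\gg t_n$. By (A.6),

$$
\Omega_p(f,t_n)\ll\Omega_p(f,b_n)\ll t_n^{\beta/2},
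$$

which proves (i).

If $f$ is not uniform, then (A.3) gives $\Omega_p(f,b)\gg\min(b,1)E_0(f)_p$, with $E_0(f)_p>0$. The risk is thus bounded away from zero for $b>b_0$. For $b\le b_0$, it is $\gg b+(1+nb^{d/2})^{-1/2}\gg n^{-2/(d+4)}$. This proves (ii). $\square$

### B.4. Proof of Proposition 5

Here $p>2$, and the class lies in some $\mathcal D_p(M)$, as seen in Section B.2. Suppose that the normalized maximal risk is bounded along a subsequence, to which attention is now restricted. As in Section B.3, one has $b_n\gg t_n$.

*The bandwidth satisfies $b_n\ll t_n$.* Let $\chi\not\equiv0$ be smooth with compact support in the open simplex, and put

$$
u_t=\sqrt t\;\partial_{12}\{\chi(s)\sin(s_1/\sqrt t)\},\qquad f^t=d!+\varepsilon t^{\beta/2}u_t.
$$

Then $\int u_t=0$, and the derivatives of $u_t$ of order $k$ are $\mathcal O(t^{-k/2})$. In particular, $\Omega_q(u_t,t')\ll\min(1,t'/t)$ for finite $q$, and $t^{\beta/2}u_t$ has a bounded $\beta$-Hölder seminorm. For a small fixed $\varepsilon$, it follows that $f^t\in\mathcal F_q(\beta,L)$ for all $t\in(0,1]$.

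Let $g\in\Pi_m$ be a best $L^p$ approximation to $u_t$, so that $\|g\|_p\ll1$. Integration by parts and (A.4) give $|\int u_tg|\ll\sqrt t\,\|\sigma_{12}\partial_{12}g\|_p\ll m\sqrt t$. For $t$ at most some $t_*>0$, one thus has

$$
1\ll\int u_t^2\ll E_m(u_t)_p+m\sqrt t.
$$

Take $m=\lfloor c'/\sqrt t\rfloor$ with $c'$ small. Then (A.3) gives $\Omega_p(u_t,t)\gg1$. With $t=\min(b_n,t_*)$, (A.6) yields $\varphi_n\gg\Omega_p(f^t,b_n)\gg t^{\beta/2}$. Hence $b_n\ll t_n$.

Write $b=b_n\asymp t_n$. By (B.1),

$$
\sup_{f\in\mathcal F_q(\beta,L)}\big\{G_1(f,b)+b^{\beta(p-2)/2}G_2(f,b)\big\}\ll1.\tag{B.3}
$$

It remains to contradict (B.3). For $b\le a\le\sqrt b$ and $b$ small, the cube $Q_a=[a,2a]^d$ lies in $\mathcal S_d$. On it, $\ell_b=1$ and $w_b\asymp a^{d/2}$.

*The uniform density.* If $p\ge4$, then $G_1(d!,b)\to\infty$. If $\beta<\beta_1$, integration over $Q_b$ gives

$$
b^{\beta(p-2)/2}G_2(d!,b)\gg b^{(p-2)(\beta-\beta_1)/2}\to\infty.
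$$

These two cases exhaust the possibilities when $q=\infty$. Assume from now on that $q<\infty$.

*Densities with a peak at a vertex.* Let $\chi_0:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ on $[-2,2]^d$ and supported in $(-4,4)^d$. Put $\chi_a(s)=\chi_0(s_1/a,\dots,s_d/a)$. For an integer $1\le J\le J_b:=\lfloor\tfrac12\log_2(1/b)\rfloor$, define

$$
F=J^{-1/q}\sum_{a\in\{b,2b,\dots,2^{J-1}b\}}a^{\beta/2-d/q}\chi_a,\qquad f=d!\Big(1-\varepsilon\int F\Big)+\varepsilon F.
$$

One has $\|\chi_a\|_q\ll a^{d/q}$ and $\|A\chi_a\|_q\ll a^{d/q-1}$. If $\beta<2$, then

$$
\Omega_q(F,t)\ll\sum_aa^{\beta/2}\min(1,t/a)\ll t^{\beta/2}.
$$

If $\beta=2$, then $\Omega_q(F,t)\le t\|AF\|_q\ll t$, because the functions $A\chi_a$ are nonzero on disjoint sets. Also, $\int F\to0$ as $b\to0$. For a small fixed $\varepsilon$ and small $b$, it follows that $f\in\mathcal F_q(\beta,L)$ and $f\ge\varepsilon F$. Three cases remain.

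*Case (i): $\beta<\beta_2$.* Take $J=1$. Integration over $Q_b$ gives $b^{\beta(p-2)/2}G_2(f,b)\gg b^{(p-1)(\beta-\beta_2)/2}\to\infty$.

*Case (ii): $q=p$ and $\beta=\beta_2=d(p-2)/p$.* Take $J=J_b$. On each of the $J$ cubes $Q_a$, one has $(f/w_b)^{p/2}\gg J^{-1/2}a^{-d}$. Hence $G_1(f,b)\gg J^{1/2}\to\infty$.

*Case (iii): $\beta=\beta_1=\beta_2$.* Then $\beta=2d/q$. Take $J=J_b$, so that $F=J^{1-1/q}$ on $Q_b$. Hence $b^{\beta(p-2)/2}G_2(f,b)\gg J^{1-1/q}\to\infty$.

Each case contradicts (B.3). $\square$

## Appendix C. Proof of Proposition 6

(i) One direction is (A.3). Conversely, if $E_m(f)_p=\mathcal O(m^{-\beta})$, write $f=\sum_jh_j$ as in Section B.2, with $q=p$. By (A.4), $\|Ah_j\|_p\ll4^j\|h_j\|_p$. Since $\beta<2$,

$$
\Omega_p(f,t)\ll\sum_j2^{-j\beta}\min(1,4^jt)\ll t^{\beta/2}.
$$

(ii) Because $|E_0(f)_p-E_0(g)_p|\le\|f-g\|_p$, it suffices to prove that, for polynomials $g$,

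$$
\|Ag\|_p\asymp\sum_{i<j}\|s_is_j\partial_{ij}^2g\|_p+E_0(g)_p.\tag{C.1}
$$

The corresponding equivalence of $K$-functionals is due to Dai et al. [9] when the norm carries the weight for which the differential operator is symmetric. That weight would be $W$ here, so a separate argument is given.

On a segment parallel to $\mathbf e_i-\mathbf e_j$, write $g=h(y)$ with $y=s_i/(s_i+s_j)$. Then $s_is_j\partial_{ij}^2g=y(1-y)h''$ and $(s_j-s_i)\partial_{ij}g=(1-2y)h'$. In $L^p[0,1]$, Hardy's inequality gives $\|h'-h'(1/2)\|_p\ll\|y(1-y)h''\|_p$. Taylor's formula on $[1/4,3/4]$ gives $|h'(1/2)|\ll\|h\|_p+\|y(1-y)h''\|_p$. Integrating over the segments and subtracting a constant from $g$ yields the upper bound on $\|Ag\|_p$ in (C.1).

The converse rests on the classical representation of a Dirichlet law by squared norms. For $z=(z_1,\dots,z_{d+1})\in(\mathbb R^4)^{d+1}$, put $y_i=|z_i|^2$, $r=\sum_iy_i$ and $s=y/r$. Fix a nonzero $\chi\in C_c^\infty(1,2)$ and define $u(z)=U(y)=\chi(r)g(s)$. Subscripts on $U$ denote partial derivatives. Euler's identity for homogeneous functions gives

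$$
\Delta u=4\sum_i(y_iU_{ii}+2U_i)=\frac{8\chi(r)}r\,Ag(s)+4\{r\chi''(r)+2(d+1)\chi'(r)\}g(s).
$$

The weight $\varpi(z)=\prod_i|z_i|^{-2}$ is a tensor product of Muckenhoupt $A_1$ weights on $\mathbb R^4$, and hence is an $A_1$ weight. The image of $\varpi\,dz$ under $z\mapsto y$ is a multiple of Lebesgue measure. For $1<p<\infty$, the Riesz transforms are bounded on $L^p(\varpi)$ for every such weight [8]. Therefore

$$
\|\nabla^2u\|_{L^p(\varpi)}\ll\|\Delta u\|_{L^p(\varpi)}\ll\|Ag\|_p+\|g\|_p.
$$

The $(i,j)$ block of $\nabla^2u$ is $4U_{ij}z_iz_j^\top+2\,\mathbf 1_{\{i=j\}}U_iI_4$. For $i=j$, its eigenvalues are $2U_i$ and $2U_i+4y_iU_{ii}$. Thus $\sqrt{y_iy_j}\,|U_{ij}|\ll|\nabla^2u|$ for all $i$ and $j$. Since $y_i\le2$ on the support of $u$,

$$
|\chi(r)\,s_is_j\partial_{ij}^2g(s)|=y_iy_j\,|U_{ii}-2U_{ij}+U_{jj}|\ll|\nabla^2u|.
$$

Hence $\|s_is_j\partial_{ij}^2g\|_p\ll\|Ag\|_p+\|g\|_p$. Subtracting a constant from $g$, and using $E_0(g)_p\ll\|Ag\|_p$ from (A.3), proves (C.1).

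(iii) Condition (7) with $\beta=2$ holds if and only if $f$ is the $L^p$ limit of smooth functions $g$ with $\|Ag\|_p$ bounded. In that case, (C.1) and weak compactness in $L^p$ give $s_is_j\partial_{ij}^2f\in L^p$.

Conversely, assume the latter property. Let $\bar s$ be the barycenter, and put $f_\lambda(s)=f\{\lambda s+(1-\lambda)\bar s\}$ for $\lambda\in(1/2,1)$. Then $f_\lambda\to f$ in $L^p$ as $\lambda\to1$, and

$$
\|s_is_j\partial_{ij}^2f_\lambda\|_p\le\lambda^{-d/p}\|s_is_j\partial_{ij}^2f\|_p.
$$

The functions $f_\lambda$ and $\partial_{ij}^2f_\lambda$ belong to $L^p$ of a neighborhood of $\mathcal S_d$. Mollifying $f_\lambda$ and applying (C.1) produces the required approximations. $\square$
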